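## Research Article

Claude

*Autonomous unpublished manuscript*

# Exponential Instability of Time-Consistent Mean-Variance Strategies for a DC Pension Plan under Small State-Dependent Changes in Risk Aversion

This paper asks whether the equilibrium strategy of a multiperiod mean-variance defined contribution (DC) pension problem is robust to the way risk aversion depends on wealth. Excess returns are i.i.d., with nonzero mean and a smooth, rapidly decreasing density. When wage growth is hedgeable, we prove that the constant-risk-aversion equilibrium is exponentially unstable in every such market. For a broad class of shapes, a state dependence of size $\varepsilon$ yields a unique equilibrium that, at a horizon $(1+o(1))\log(1/\varepsilon)/\log\rho$, oscillates in wealth with an amplitude independent of $\varepsilon$. The constant $\rho>1$ is explicit and sharp. In the Gaussian model with frequent rebalancing, $\log\rho$ divided by the squared Sharpe ratio tends to $27/128$, and unhedgeable transitory income risk raises this limit toward $1/2$. Without transitory risk, but with arbitrary wage growth, no positive, monotone, Lipschitz risk tolerance of the projected fund on $\mathbb R$ has equilibria that are stable uniformly in the horizon and the state. Finally, consider the risk aversion $\gamma_t/x$ without contributions. A constant $\gamma_t$ gives a horizon-free ceiling on expected growth relative to the riskless asset. The only schedule $\gamma_t$ that produces a constant interior stock share in a frequently rebalanced lognormal market is again unstable.

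## 1. Introduction

The member of a DC pension plan carries the investment risk for several decades and cannot bind her later decisions. Her attitude to risk is known only approximately, even to herself. An investment rule for such a plan should therefore be one that she will keep following, and it should change little when the description of her preferences changes little.

The mean-variance criterion of Markowitz [2] does not meet the first requirement by itself. The multiperiod optimum of Li and Ng [3], and its pension version in Yao et al. [4], require commitment. Following Strotz [5], Björk and Murgoci [6] treat the member's successive selves as players and seek a subgame perfect equilibrium. For constant risk aversion the solution is due to Basak and Chabakauri [7], and the amount at risk does not depend on wealth.

To remove this feature, Björk et al. [8] let risk aversion depend on wealth and solve the case $\gamma/x$. Wu [9] gives a multiperiod version, and Cui et al. [10] use a piecewise linear risk tolerance. Wang and Chen [1], our starting point, add wage contributions to the model with $\gamma_t/x$ and study numerically how the strategy responds to risk aversion and to the horizon. These papers solve particular functional forms. Their formulas are useful in practice only if nearby forms give nearby strategies. Expected utility theory encourages that belief. Pratt [11] shows that one-period risky investment responds monotonically to risk aversion. Turnpike theorems show that, in a growing market, a long horizon erases local details of the utility function (see Guasoni et al. [12]).

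For equilibrium strategies, Bayraktar and Han [13] give conditions for existence in discrete time, and Possamaï and Rodriguez Polo [14] develop dynamic programming for state-dependent preferences. Desmettre [15] linearizes the equilibrium update to obtain stability and convergence estimates for time discretizations. Stability for stopping problems is studied in [16, 17]. Bensoussan et al. [18] and van Staden et al. [19] find undesirable outcomes under the form $\gamma/x$. The closest phenomenon to ours occurs in consumption models with present bias, where backward induction can give irregular and non-robust policies (Harris and Laibson [20]). Laibson and Maxted [21] find that short time steps remove that problem. We know of no earlier instability theorem for long-horizon mean-variance equilibria.

We prove such a theorem for i.i.d. excess returns with nonzero mean and a smooth, rapidly decreasing density. There are four contributions.

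(1) With hedgeable wage growth, the constant-risk-aversion equilibrium is exponentially unstable in every such market. The result concerns the exact nonlinear equilibrium, which is unique, and it identifies the sharp rate (Theorem 9). With unhedgeable transitory income, a very risk-averse member can be led to long and short positions that are arbitrarily large multiples of the benchmark position (Corollary 10).

(2) In the wage model of [1], changing the functional form does not restore stability over all horizons and states. It fails for every positive, monotone, Lipschitz risk tolerance of the projected fund on $\mathbb R$ (Theorem 13).

(3) Short time steps do not remove the instability. In the Gaussian model its limiting rate lies between $27/128$ and $1/2$ times the squared Sharpe ratio (Theorem 15).

(4) For $\gamma_t/x$ without contributions, a constant $\gamma_t$ caps expected growth relative to the riskless asset at a factor close to $e$ when periods are short (Theorem 16). The schedule that produces a constant interior stock share in a frequently rebalanced lognormal market is unstable (Theorem 17).

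Section 2 sets up the model, and Section 3 states the instability theorems. Section 4 treats two special cases, Section 5 evaluates the formulas, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Model Formulation

We use the market of [1] with time-homogeneous parameters and add an optional transitory income shock. There are $d$ risky assets with excess return vector $\mathbf P_t$ and a riskless asset with gross return $r\ge1$. The member contributes a fraction $c$ of her wage $Y_t>0$, invests the amounts $\mathbf u_t\in\mathbb R^d$, and retires at time $T$. The wage and the fund satisfy

$$Y_{t+1}=q_tY_t,\qquad X_{t+1}=r(X_t+cY_t)+\mathbf P_t'\mathbf u_t+r^{t+1-T}\xi_t. \tag{1}$$

Here $\xi_t$ is an irregular contribution, valued at the retirement date. The case $\xi\equiv0$ gives the dynamics of [1]. The following assumptions are in force throughout.

*Assumption 1.* The triples $(\mathbf P_t,q_t,\xi_t)$ are i.i.d., and $q_t>0$ has finite variance.

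*Assumption 2.* The mean $\mu=E[\mathbf P_t]$ is nonzero. The density of $\mathbf P_t$ is a Schwartz function, that is, it is smooth and it and all its derivatives decrease faster than any power. Normal and lognormal returns qualify.

*Assumption 3.* The shock $\xi_t$ has mean zero and is independent of $(\mathbf P_t,q_t)$. Either $\xi\equiv0$ or $\xi_t$ has a Schwartz density.

Let $\Sigma=\operatorname{Cov}(\mathbf P_t)$, and let $H=\mu'\Sigma^{-1}\mu>0$ be the squared maximal Sharpe ratio per period. Write $q_t=\bar q+\mathbf b'\mathbf P_t+\tilde q_t$, where $\tilde q_t$ has mean zero and is uncorrelated with $\mathbf P_t$. Wage growth is called *hedgeable* if $\tilde q\equiv0$.

Let $n=T-t$ be the number of periods remaining, and put $\beta_0=0$ and $\beta_n=r^n+\bar q\beta_{n-1}$. Define the *projected fund* and the *speculative position* by

$$Z_t=r^nX_t+\beta_ncY_t,\qquad \mathbf w=r^{n-1}\mathbf u_t+\beta_{n-1}cY_t\mathbf b. \tag{2}$$

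Then $Z_T=X_T$, and (1) becomes

$$Z_{t+1}=Z_t+\mathbf P_t'\mathbf w+\beta_{n-1}cY_t\tilde q_t+\xi_t. \tag{3}$$

In state $(x,y)$, the self at time $t$ evaluates $E[X_T]-\gamma_t(x,y)\operatorname{Var}[X_T]$, where $\gamma_t(x,y)>0$. With the *risk tolerance* $\tau_t=1/(2\gamma_t)$, she equivalently maximizes

$$J_t=\tau_t(x,y)\,E_{t,x,y}[X_T]-\tfrac12\operatorname{Var}_{t,x,y}[X_T]. \tag{4}$$

We set $J_t=-\infty$ if $X_T$ is not square integrable.

*Definition 4* (see [6]). A sequence of Borel feedback rules is an *equilibrium* if, at every time and state, the prescribed action maximizes (4) given that all later selves follow their rules.

*Remark 5.* If wages are deterministic or $c=0$, a tolerance that depends on $z$ is a tolerance $\tau_t(x)$ that depends on current wealth. If $c=0$ and $r=1$, then $z=x$.

## 3. Equilibrium Strategy and Its Instability

*3.1. The Recursion and Its Linearization.* We index the equilibrium by $n$. Let $g_n(z,y)$ and $h_n(z,y)$ be the first and second moments of $Z_T$, so that $g_0=z$ and $h_0=z^2$. Then $\mathbf w_n$ maximizes

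$$\tau E[g_{n-1}]-\tfrac12E[h_{n-1}]+\tfrac12\big(E[g_{n-1}]\big)^2, \tag{5}$$

where the functions are evaluated at the next state. At the maximizer, $g_n=E[g_{n-1}]$ and $h_n=E[h_{n-1}]$.

If $\tau\equiv a$, induction shows that $g_n=z+naH$, that the variance does not depend on $z$, and that every self chooses

$$\mathbf w^*=a\Sigma^{-1}\mu,\qquad \mu'\mathbf w^*=aH. \tag{6}$$

We call this the *benchmark*. It is the multiperiod form of the solution in [7].

Put $R=\mu'\Sigma^{-1}\mathbf P$, which has mean $H$ and variance $H$. Let $S=aR+\xi$ and $V=\operatorname{Var}S$. For $k\in\mathbb R$ define

$$M(k)=E[e^{ikS}],\qquad \Gamma(k)=E[(S-aH)e^{ikS}],\qquad L(k)=\begin{pmatrix}M-\dot\Gamma&\dot M\\-\Gamma&M\end{pmatrix}, \tag{7}$$

where a dot denotes $\partial/\partial a$.

Suppose that wage growth is hedgeable. Perturb the benchmark mean by $G(z)$ and the benchmark value $aE-\frac12\operatorname{Var}$ by $A(z)$. Appendix C shows that, to first order, one step of backward induction multiplies the Fourier mode $e^{ikz}$ of $(G,A)'$ by $L(k)$. The largest eigenvalue modulus over all frequencies is

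$$\rho(a)=\max_{k\in\mathbb R,\ \pm}\left|M-\tfrac12\dot\Gamma\pm\sqrt{\tfrac14\dot\Gamma^2-\Gamma\dot M}\right|. \tag{8}$$

If $\xi\equiv0$, the eigenvalues depend on $a$ and $k$ only through $ak$. In that case $\rho$ depends only on the law of $R$.

**Proposition 6.** *We have $\rho(a)>1$ for every $a>0$. If $\xi\not\equiv0$, then also $\rho(0)>1$.*

*Proof.* See Appendix A. $\square$

*3.2. Instability of the Benchmark.* We next specify the shapes of state dependence that we allow.

*Definition 7.* A *profile* is a Borel function $f:\mathbb R\to[-1,1]$ whose Fourier transform, as a tempered distribution, vanishes on no open interval.

*Remark 8.* Suppose that $f:\mathbb R\to[-1,1]$ is Borel, is not a.e. constant, and converges exponentially fast at $+\infty$ or at $-\infty$. Then $f$ is a profile. Indeed, after the limit is subtracted, the transform is the boundary value of a nonzero function holomorphic in a strip, so it cannot vanish on an interval. Logistic curves, steps, and compactly supported bumps are examples.

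**Theorem 9.** *Suppose that wage growth is hedgeable. For every $a>0$ and integer $m\ge2$ there is $\delta>0$ with the following property. Let $f$ be any profile, and give every self the tolerance $a+\varepsilon f(z)$. For all sufficiently small $\varepsilon>0$ there is a horizon*

$$T_\varepsilon=(1+o(1))\frac{\log(1/\varepsilon)}{\log\rho(a)}\qquad(\varepsilon\to0) \tag{9}$$

*for which the following statements hold.*

*(i) In backward induction every self has exactly one best response in every state. Thus the equilibrium exists and is unique. It has the form $\mathbf w_n(z)$.*

*(ii) There are $z_1<\dots<z_m$ at which the initial position satisfies*

$$(-1)^j\,\mu'\big(\mathbf w_{T_\varepsilon}(z_j)-\mathbf w^*\big)\ge\delta,\qquad j=1,\dots,m. \tag{10}$$

*(iii) For every $\theta\in(0,1)$, $\ \max_{n\le\theta T_\varepsilon}\sup_z|\mathbf w_n(z)-\mathbf w^*|\to0$ as $\varepsilon\to0$.*

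*If $\xi\not\equiv0$, the same $\delta$ can be used for all $a$ in any bounded interval $(0,a_0]$.*

*Proof.* See Appendices B and C. $\square$

The rule $\mathbf w_n$ does not depend on $T$. Part (iii) therefore shows that the constant in (9) is sharp.

**Corollary 10.** *In Theorem 9, let $d=1$ and $\xi\not\equiv0$, and fix $m$ and $K>0$. If $a$ is sufficiently small, then for every profile and all sufficiently small $\varepsilon$ the ratios $w_{T_\varepsilon}(z_j)/w^*$ are alternately below $-K$ and above $K$.*

*Proof.* Divide (10) by $\mu w^*=aH$, and take $a<\min\{1,\delta/((K+1)H)\}$, where $\delta$ is chosen for $a_0=1$. $\square$

*Remark 11.* Take $f=(1+\tanh)/2$ and one stock with $\mu>0$. The member is everywhere less risk averse than the benchmark member, and her risk aversion decreases with wealth. Yet her stock holding is not monotone in wealth, and at some wealth levels it is below the benchmark by an amount independent of $\varepsilon$. Translating $f$ moves any of the points $z_j$ to a prescribed initial fund.

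*Remark 12.* The mechanism can be read from (7). Where later selves make the expected terminal fund steeper in $z$, current shocks create more terminal variance, so the value falls. This is the entry $-\Gamma$. An earlier self adjusts her position to steer toward wealth levels of higher value, and that adjustment changes the expected terminal fund. This is the entry $\dot M$. The loop is absent from an ordinary Bellman equation, whose linearization is an expectation operator.

*3.3. General Monotone Risk Aversion.* One might hope that a substantially state-dependent tolerance avoids the problem. The next result rules this out for a broad class, with unhedgeable wage growth allowed.

**Theorem 13.** *Let $\xi\equiv0$, and let $\tau:\mathbb R\to(0,\infty)$ be monotone and Lipschitz. Suppose that either (a) $\tau_t(x,y)=\tau(z)$, or (b) $\tau_t(x,y)=\tau(x)$ and $\inf\tau>0$.*

*There is $\delta>0$, depending only on the law of $\mathbf P$, such that for every sufficiently small $\varepsilon>0$ one can find a horizon $T_\varepsilon$ satisfying (9), an initial state $(x,y)$, and tolerances $\tilde\tau_t$ with*

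$$\tau_t\le\tilde\tau_t\le(1+\varepsilon)\tau_t$$

*that have the following property. For any equilibrium under $(\tau_t)$ and any equilibrium under $(\tilde\tau_t)$, the initial positions at this state satisfy*

$$\mu'\mathbf w>0,\qquad \mu'\tilde{\mathbf w}\le(1-\delta)\,\mu'\mathbf w. \tag{11}$$

*Proof.* See Appendix D. $\square$

*Remark 14.* Theorem 13 does not assert that equilibria exist. It says that the two problems cannot have equilibria that are close. The state used in the proof has a small wage relative to the tolerance, and it may have a very large positive or negative fund.

## 4. Special Cases

*Special Case 1.* Let $\mathbf P$ be normal, and let $\xi$ be normal or zero. Let $\vartheta=a^2H/V\in(0,1]$ be the market's share of the variance of $S$. Frequent rebalancing corresponds to $H\to0$ with $\vartheta$ fixed.

**Theorem 15.** *In this case $\rho$ depends only on $H$ and $\vartheta$, and*

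$$\lim_{H\to0}\frac{\log\rho}{H}=\Lambda(\vartheta):=\max_{v\ge0}\left\{\operatorname{Re}\sqrt{(1-\vartheta)v+i\sqrt{\vartheta}\,v^{3/2}}-\frac v2\right\}. \tag{12}$$

*The function $\Lambda$ is strictly decreasing, with $\Lambda(1)=27/128$ and $\Lambda(0+)=1/2$.*

*Proof.* See Appendix E. $\square$

*Special Case 2.* Let $c=0$ and $\xi\equiv0$, and take the risk aversion $\gamma_t/x$ for $x>0$. The tolerance is then $a_nz$, where $a_n=r^{-n}/(2\gamma_{T-n})$. Theorem 13 does not cover this form.

The solution in [9] and [1, Theorem 18] is the *linear rule* $\mathbf w_n=z\boldsymbol\pi_n$. It is the unconstrained best response at $z>0$ when all later selves apply their linear rules on the whole real line. Unfavorable features of the form $\gamma/x$ are discussed in [18, 19]. The following bound holds for every horizon.

**Theorem 16.** *Let $\gamma_t\equiv\gamma$ and $\zeta=H/(2\gamma r)$. Under the linear rule, for $x>0$ and every $n=T-t$,*

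$$\frac{E_{t,x}[X_T]}{r^nx}\le(1+\zeta)^{1+1/\zeta}\le e(1+\zeta). \tag{13}$$

*If $r=1$, the left side increases in $n$ to a limit that is at least $e$. If $r>1$, then $\mu'\boldsymbol\pi_n<0$ whenever $r^{n-1}>1+1/\zeta$.*

*Proof.* Write $g_n=\alpha_nz$ and $h_n=K_nz^2$. Put $\nu_n=K_n-\alpha_n^2$, $D_n=\nu_n/\alpha_n$, and $\lambda_n=1+\mu'\boldsymbol\pi_n$. For a given $\lambda_n$, the least variance of $\boldsymbol\pi_n'\mathbf P$ is $(\lambda_n-1)^2/H$. Hence

$$\alpha_n=\lambda_n\alpha_{n-1},\qquad \nu_n=\nu_{n-1}\lambda_n^2+K_{n-1}(\lambda_n-1)^2/H.$$

Maximizing $a_n\alpha_n-\nu_n/2$ gives

$$a_n\alpha_{n-1}=\nu_{n-1}\lambda_n+K_{n-1}(\lambda_n-1)/H. \tag{14}$$

Thus $\lambda_n>0$, $\lambda_1=1+\zeta$, and $\lambda_n-1$ has the sign of $a_n-D_{n-1}$. Substituting (14) into the formula for $\nu_n$ gives

$$D_n=D_{n-1}+a_n(1-\lambda_n^{-1}),\qquad a_n-D_n=\frac{K_{n-1}(\lambda_n-1)}{H\alpha_n}. \tag{15}$$

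So $a_n-D_n$ also has the sign of $\lambda_n-1$. Since $a_n$ is nonincreasing, $\lambda_n\le1$ implies $\lambda_{n+1}\le1$, with strict inequality if $r>1$. It is therefore enough to bound $\alpha_n$ when $\lambda_1,\dots,\lambda_n>1$.

In that case (15) gives

$$a_n\sum_{j\le n}(1-\lambda_j^{-1})\le D_n<a_n.$$

By (14), $\lambda_j-1\le Ha_j\alpha_{j-1}/K_{j-1}\le\zeta$. The function $\log\lambda/(1-\lambda^{-1})$ is increasing for $\lambda>1$. Therefore $\log\alpha_n\le(1+1/\zeta)\log(1+\zeta)$, which proves (13).

If $r=1$, then $\lambda_n>1$ for all $n$. The sequences $\alpha_n$ and $K_n=\alpha_n^2+\alpha_nD_n$ are bounded, so $\lambda_n\to1$. By (15), $\sum_j(1-\lambda_j^{-1})=1$. Since $\log\lambda\ge1-\lambda^{-1}$, we get $\lim\alpha_n\ge e$.

If $r>1$ and $\lambda_n\ge1$, all earlier $\lambda_j$ exceed 1. Then $a_n\ge D_n\ge D_1=a_1\zeta/(1+\zeta)$, that is, $r^{n-1}\le1+1/\zeta$. $\square$

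One can escape this ceiling by letting $\gamma_t$ vary with time. Consider one stock with

$$Q:=P/r=\exp\!\big((\mu_0-\sigma_0^2/2)\Delta t+\sigma_0\sqrt{\Delta t}\,\mathcal N\big)-1,$$

where $\mu_0,\sigma_0>0$ and $\mathcal N$ is standard normal. Restrict the share $u/x$ to $[0,1]$, which is exactly the condition that wealth stay positive (compare Bensoussan et al. [22]).

**Theorem 17.** *Fix $\pi\in(0,1)$. Exactly one positive sequence $(a_n)$ makes the constant share $\pi$ an equilibrium under the tolerances $a_nz$.*

*For every sufficiently small $\Delta t$ and every $m\ge2$, there is $\delta>0$ with the following property. For every profile $f$ and all sufficiently small $\varepsilon>0$, there are integers $n_0<T_\varepsilon=O(\log(1/\varepsilon))$ such that, if the tolerances with $n>n_0$ are multiplied by $1+\varepsilon f(\log z)$, the plan with horizon $T_\varepsilon$ has a unique equilibrium. Its initial share is alternately at most $\pi-\delta$ and at least $\pi+\delta$ at $m$ increasing wealth levels.*

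*Proof.* See Appendix F. $\square$

## 5. Numerical Illustration

This section evaluates the formulas above and uses no simulation. The monthly means and covariances reported in [1] give $H\approx0.0149$. Table 1 uses the Gaussian approximation $\log\rho\approx\Lambda H$.

TABLE 1: Growth of the most unstable mode.

| Income risk | $\Lambda$ | Doubling time | Factor over 40 years |
|---|---|---|---|
| None ($\vartheta=1$) | $27/128$ | 18 years | 4.5 |
| Dominant ($\vartheta\to0$) | $1/2$ | 7.7 years | 36 |

Over a working life the amplification is moderate without income risk and large when income risk dominates.

For the values $\gamma=0.5$ and $r=1.0115$ used in [1], the ceiling in (13) is about $2.74$. The linear rule has a negative expected excess return whenever 31 years or more remain.

## 6. Conclusion

Time consistency does not make a mean-variance pension strategy robust. Under the assumptions of the respective theorems, we have shown the following.

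(1) Backward induction amplifies a small wealth dependence of risk aversion at the exact exponential rate (8), until the strategy oscillates in wealth.

(2) In the Gaussian model the effect survives frequent rebalancing, and unhedgeable transitory income increases its limiting rate.

(3) Stability over all horizons and states is restored neither by a monotone Lipschitz tolerance on the real line nor by the schedule $\gamma_t/x$ that yields a constant stock share.

The amplitude $\delta$ is not computed explicitly, and the behavior after the horizon $T_\varepsilon$ remains open.

## Appendix

### A. Proof of Proposition 6

Put $s=ik$ and let $k\to0$. Taylor expansion gives

$$M=1+aHs+O(k^2),\qquad \Gamma=Vs+O(k^2),$$
$$\dot M=Hs+O(k^2),\qquad \dot\Gamma=2aHs+O(k^2).$$

Since $V=a^2H+\operatorname{Var}\xi$, it follows that

$$M-\tfrac12\dot\Gamma=1+O(k^2),\qquad \tfrac14\dot\Gamma^2-\Gamma\dot M=H\operatorname{Var}(\xi)\,k^2+O(|k|^3).$$

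If $\xi\not\equiv0$, one eigenvalue is $1+|k|\sqrt{H\operatorname{Var}\xi}+O(k^2)$. This proves the claim for all $a\ge0$.

If $\xi\equiv0$, we may take $a=1$. Put $\varsigma_2=E[R^2]>0$ and $\varsigma_3=\operatorname{Cov}(R,R^2)$. Up to $O(|k|^3)$,

$$M=1+Hs+\tfrac12\varsigma_2s^2,\qquad \Gamma=Hs+\tfrac12\varsigma_3s^2,$$
$$\dot M=Hs+\varsigma_2s^2,\qquad \dot\Gamma=2Hs+\tfrac32\varsigma_3s^2.$$

Consequently,

$$M-\tfrac12\dot\Gamma=1+\big(\tfrac34\varsigma_3-\tfrac12\varsigma_2\big)k^2+O(|k|^3),$$
$$\tfrac14\dot\Gamma^2-\Gamma\dot M=-iH(\varsigma_3-\varsigma_2)k^3+O(k^4).$$

If $\varsigma_3\ne\varsigma_2$, one eigenvalue has real part

$$1+\sqrt{H|\varsigma_3-\varsigma_2|/2}\;|k|^{3/2}+O(k^2).$$

If $\varsigma_3=\varsigma_2$, the average of the two eigenvalues is $1+\varsigma_2k^2/4+O(|k|^3)$. In both cases some eigenvalue has modulus greater than 1 for small $k\ne0$. $\square$

### B. From Linear to Nonlinear Instability

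The scheme of controlling the nonlinear error up to an escape time comes from Guo and Strauss [23] and Grenier [24]. We need a version that covers a prescribed forcing $f$ and detects oscillation in the control.

Functions are bounded and Borel, with the supremum norm. A symbol $\Phi(k)=\int K(s)e^{iks}ds$ also denotes the operator $F\mapsto\int K(s)F(\cdot+s)ds$. Products of symbols correspond to compositions. The Cauchy–Schwarz inequality and Plancherel's theorem bound the operator norm by

$$\|\Phi\|\le\|K\|_{L^1}\le C\big(\|\Phi\|_{L^2}+\|d\Phi/dk\|_{L^2}\big). \tag{B.1}$$

**Lemma B.1.** *Let the $2\times2$ symbol $L_0$ and the $1\times2$ symbol $\ell$ have real Schwartz kernels. Let $B\in\mathbb R^2$ and $L=L_0+B\ell$. Fix $c_0,C_0,\eta_0>0$ and $m\ge2$. Assume that $\|L_0^n\|\le C_0(1+n)$ for all $n$, that $L(0)$ has spectral radius at most 1, and that the maximal spectral radius $\rho$ of $L(k)$ exceeds 1.*

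*Then there is $\delta>0$ such that, for every profile $f$ and all sufficiently small $\varepsilon>0$, there is $N_\varepsilon\sim\log(1/\varepsilon)/\log\rho$ with the following property. Suppose that $\phi_0=0$ and that, whenever $\eta:=\|\phi_{n-1}\|+\varepsilon\le\eta_0$, real functions $\phi_n$ and $e_n$ are defined and satisfy*

$$\|e_n-\ell\phi_{n-1}-\varepsilon c_0f\|+\|\phi_n-L_0\phi_{n-1}-Be_n\|\le C_0\eta^2. \tag{B.2}$$

*Then $\eta\le\eta_0$ at every step $n\le N_\varepsilon$, and $(-1)^je_{N_\varepsilon}(z_j)\ge\delta$ for some $z_1<\dots<z_m$. Moreover, $\max_{n\le\theta N_\varepsilon}\|\phi_n\|\to0$ for each $\theta<1$.*

*If the kernels depend continuously on a parameter in the Schwartz topology, and the hypotheses hold with fixed $B,c_0,C_0,\eta_0$, then $\delta$ can be chosen locally uniformly in that parameter.*

*Proof.* Fix $1<\rho_1<\rho_2<\rho<\rho_3<\rho_1^2$. Constants outside Step 2 do not depend on $f$, on $\varepsilon$, or on the number $\delta_0$ introduced in Step 3.

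*Step 1: Spectral splitting.* Choose $k_1$ such that $|L(k)|\le1/4$ for $|k|\ge k_1$. Cover $[-k_1,k_1]$ by finitely many bounded open intervals $I_l$, with radii $s_l\in(\rho_1,\rho_2)$, such that $L(k)$ has no eigenvalue of modulus $s_l$ for $k\in\overline{I_l}$. Take a smooth partition of unity $(\chi_l,\chi_\infty)$ subordinate to these intervals and to $\{|k|>k_1\}$. For $j\ge0$ put

$$\Pi_j(k)=\sum_l\frac{\chi_l(k)}{2\pi i}\oint_{\partial\{s_l<|\lambda|<\rho_3\}}\lambda^{-j}(\lambda-L(k))^{-1}d\lambda .$$

These symbols commute with $L$, and $\Pi_jL^p=\Pi_{j-p}$ for $p\le j$. They have compact support. They vanish near $k=0$, where the spectral radius is below $\rho_1$. Also,

$$L^j(I-\Pi_0)=\chi_\infty L^j+\sum_l\frac{\chi_l}{2\pi i}\oint_{|\lambda|=s_l}\lambda^j(\lambda-L)^{-1}d\lambda .$$

The same formula with the circles $|\lambda|=\rho_3$ represents $L^j$. By (B.1), $\|\chi_\infty L^j\|\le Cj2^{-j}$ for $j\ge1$. Applying (B.1) to the contour integrals gives

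$$\|\Pi_j\|\le C\rho_1^{-j},\qquad\|L^j(I-\Pi_0)\|\le C\rho_2^j,\qquad\|L^j\|\le C\rho_3^j. \tag{B.3}$$

*Step 2: Linear growth.* Put $\psi_n=c_0\sum_{j<n}L^jBf$. We claim that $\|\psi_n\|^{1/n}\to\rho$. The upper bound follows from (B.3), since $\rho_3$ can be arbitrarily close to $\rho$.

Given $\rho'\in(1,\rho)$, there is an open interval on which $L$ has a smooth eigenvalue $\lambda(k)$ with $|\lambda|>\rho'$. To see this, consider the open set where the spectral radius exceeds $\rho'$. Either the eigenvalues are distinct somewhere in that set, or both equal half the trace throughout it.

The bound on $L_0^n$ implies that $L_0(k)$ has spectral radius at most 1. So $\Upsilon=\ell(\lambda-L_0)^{-1}$ is smooth on the interval. The identity

$$\det(\lambda-L)=\det(\lambda-L_0)(1-\Upsilon B)$$

gives $\Upsilon B=1$, and hence $\Upsilon L=\lambda\Upsilon$.

Since $f$ is a profile, there is a smooth symbol $\chi$, compactly supported in the interval, whose operator does not annihilate $f$. Then

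$$c_0\,\chi f=\Big(\chi\,\frac{\lambda-1}{\lambda^n-1}\,\Upsilon\Big)\psi_n .$$

By (B.1), the operator in parentheses has norm at most $Cn(\rho')^{-n}$. This proves the claim.

*Step 3: The nonlinear error.* Fix a small $\delta_0>0$. Let $N$ be the first index with $\varepsilon\|\psi_N\|\ge\delta_0$. By Step 2, $N\sim\log(1/\varepsilon)/\log\rho$ and $\varepsilon\rho_2^N\to0$. Minimality of $N$ gives $\varepsilon\|\psi_N\|\le C\delta_0$ for small $\varepsilon$.

For $n\le N$, apply $\Pi_{N-n}$ to $\psi_N=L^{N-n}\psi_n+\psi_{N-n}$. This gives

$$\Pi_0\psi_n=\Pi_{N-n}\psi_N-c_0\sum_{j=1}^{N-n}\Pi_jBf.$$

By (B.3), the sum is bounded and $\|(I-\Pi_0)\psi_n\|\le C\rho_2^n$. Hence, for small $\varepsilon$,

$$\varepsilon\|\psi_n\|+\varepsilon\le C\delta_0\rho_1^{n-N}+C\varepsilon\rho_2^n\le C_1\delta_0\rho_1^{n-N}. \tag{B.4}$$

We show by induction that $\|\phi_n\|+\varepsilon\le2C_1\delta_0\rho_1^{n-N}$ for $n\le N$. If this holds at all earlier indices, then (B.2), (B.3), and $\rho_3<\rho_1^2$ give

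$$\|\phi_n-\varepsilon\psi_n\|\le C\sum_{j<n}\rho_3^{n-1-j}\delta_0^2\rho_1^{2(j-N)}\le C_2\delta_0^2\rho_1^{2(n-N)}.$$

The induction closes if $C_2\delta_0\le C_1$ and $2C_1\delta_0\le\eta_0$. This proves the assertions about $\eta$ and about $n\le\theta N$. With $e_n^0=\ell\psi_{n-1}+c_0f$, it also gives

$$\|e_n-\varepsilon e_n^0\|\le C\delta_0^2,\qquad n\le N. \tag{B.5}$$

*Step 4: Growth appears in the control.* Iterate $\psi_n=L_0\psi_{n-1}+Be_n^0$ over the last $p$ steps and use (B.4):

$$\delta_0\le C(1+p)\rho_1^{-p}\delta_0+Cp^2\max_{N-p<n\le N}\varepsilon\|e_n^0\|.$$

Fix $p$ so that the first term is at most $\delta_0/2$. Then some $N_\varepsilon\in(N-p,N]$ satisfies $\varepsilon\|e^0_{N_\varepsilon}\|\ge c_1\delta_0$, with a constant $c_1>0$.

Put $F=\operatorname{Re}(\varepsilon\ell\Pi_0\psi_{N_\varepsilon-1})$. By (B.3),

$$\|\varepsilon e^0_{N_\varepsilon}-F\|\le C\varepsilon\rho_2^N=o(1). \tag{B.6}$$

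Choose a real even symbol $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ equal to 1 on the support of $\Pi_0$. Its operator satisfies $\chi F=F$.

*Step 5: Oscillation.* We claim that there is $c_2>0$ such that every real bounded $F$ with $\chi F=F$ has points $z_1<\dots<z_m$ with $(-1)^jF(z_j)\ge c_2\|F\|$. This is an elementary form of the Sturm–Hurwitz principle (see [25]).

Otherwise, take counterexamples $F_l$ for $c_2=1/l$, normalized and translated so that $\|F_l\|=1$ and $|F_l(0)|\ge1/2$. The identity $\chi F_l=F_l$ makes them equicontinuous. A subsequence converges locally uniformly to a nonzero $F_\infty=\chi F_\infty$ with fewer than $m$ sign changes. So there is a nonzero polynomial $\wp$ with $\wp F_\infty\ge0$.

Take a nonzero Schwartz function $K\ge0$ whose Fourier transform is supported in a small interval around 0, disjoint from the support of $\chi$. It is real analytic, hence positive a.e. The transform of $\wp K$ is supported in the same interval, so $\int\wp KF_\infty=0$. This forces $F_\infty=0$, a contradiction.

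The claim, (B.5), and (B.6) give points with

$$(-1)^je_{N_\varepsilon}(z_j)\ge c_1c_2\delta_0-C\delta_0^2-o(1).$$

Fix $\delta_0$ small and put $\delta=c_1c_2\delta_0/2$.

Finally, the radii, the partition of unity, the cutoff in Step 4, and the bounds (B.3) remain valid under small changes of the kernels. So $\delta$ is locally uniform. Step 2 affects only how small $\varepsilon$ must be. $\square$

### C. Proof of Theorem 9

Put $S_{\mathbf w}=\mathbf w'\mathbf P+\xi$. For a polynomial $\wp$ and a bounded Borel function $F$,

$$E[\wp(\mathbf P,\xi)F(z+S_{\mathbf w})]=\int K_{\mathbf w}(s)F(z+s)\,ds, \tag{C.1}$$

where $K_{\mathbf w}$ is a Schwartz function depending smoothly on $\mathbf w$ in a closed ball around $\mathbf w^*$. If $\xi\not\equiv0$, this follows by replacing the integration variable $\xi$ by $s=S_{\mathbf w}$, and it holds for all $\mathbf w$, including 0. If $\xi\equiv0$, replace instead a coordinate of $\mathbf P$ whose coefficient in $\mathbf w^*$ is nonzero.

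Thus the left side of (C.1), as a function of $\mathbf w$ on the ball, has $C^2$ norm at most $C\|F\|$, uniformly in $z$. The entries of (7) have real Schwartz kernels.

Suppose that the last $n-1$ steps have been solved and that

$$g_{n-1}=z+(n-1)aH+G(z),$$
$$ag_{n-1}-\tfrac12(h_{n-1}-g_{n-1}^2)=az+(n-1)(a^2H-V/2)+A(z),$$

where $\phi_{n-1}=(G,A)'$ is bounded. Initially $\phi_0=0$. If the current self chooses $\mathbf w$, the law of total variance shows that the corresponding functions at step $n$ are

$$G^{\mathbf w}=\mu'(\mathbf w-\mathbf w^*)+E[G], \tag{C.2}$$

$$A^{\mathbf w}=-\tfrac12(\mathbf w-\mathbf w^*)'\Sigma(\mathbf w-\mathbf w^*)+E[A]-\operatorname{Cov}(S_{\mathbf w},G)-\tfrac12\operatorname{Var}G. \tag{C.3}$$

On the right sides, $G$ and $A$ are evaluated at $z+S_{\mathbf w}$.

Up to a term free of $\mathbf w$, her objective is $A^{\mathbf w}+\varepsilon f(z)G^{\mathbf w}$. Write it as

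$$-\tfrac12(\mathbf w-\mathbf w^*)'\Sigma(\mathbf w-\mathbf w^*)+\Delta(\mathbf w),$$

and let $\eta=\|\phi_{n-1}\|+\varepsilon\le1$. Then $|\Delta(\mathbf w)|\le C\eta(1+|\mathbf w|)$ on $\mathbb R^d$. By (C.1), $\Delta$ has $C^2$ norm at most $C\eta$ on the ball.

If $\eta$ is below a fixed $\eta_0$, every point outside the interior of the ball is therefore worse than $\mathbf w^*$, and the objective is strictly concave on the ball. There is a unique global maximizer $\mathbf w_n(z)$. It is Borel, because the objective is Borel in $z$ and continuous on the compact ball. The first-order condition gives

$$\mathbf w_n-\mathbf w^*=\Sigma^{-1}\nabla\Delta(\mathbf w^*)+O(\eta^2)=O(\eta). \tag{C.4}$$

Put $e_n=\mu'(\mathbf w_n-\mathbf w^*)$. Differentiating the kernels at $\mathbf w^*$ in the direction $\Sigma^{-1}\mu$ is the same as differentiating them in $a$. Hence (C.2)–(C.4) give, uniformly in $z$,

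$$e_n=-\dot\Gamma G+\dot MA+\varepsilon Hf+O(\eta^2),\qquad \phi_n=\begin{pmatrix}MG+e_n\\MA-\Gamma G\end{pmatrix}+O(\eta^2).$$

This is (B.2) with

$$L_0=\begin{pmatrix}M&0\\-\Gamma&M\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad\ell=(-\dot\Gamma,\ \dot M),\qquad c_0=H.$$

The matrix $L_0+B\ell$ is the one in (7). The nonzero entries of $L_0^n$ are $M^n$ and $-n\Gamma M^{n-1}$, and $\|M\|=1$, so $\|L_0^n\|\le C(1+n)$. Also $L(0)=I$, and $\rho>1$ by Proposition 6. Lemma B.1 and (C.4) now give (i)–(iii) with $T_\varepsilon=N_\varepsilon$.

If $\xi\not\equiv0$, the estimates above are uniform in $a\in[0,a_0]$, the kernels are continuous in $a$, and $\rho(a)>1$ on that interval. The last assertion of Lemma B.1 and compactness give a common $\delta$. $\square$

### D. Proof of Theorem 13

Apply Theorem 9 to the dynamics $Z_{t+1}=Z_t+\mathbf P_t'\mathbf w$, with $a=1$ and $f=(1+\tanh)/2$. For small $\varepsilon$ it gives a horizon $T=T_\varepsilon$ and a point $z^*$ at which $\mu'\mathbf w_T(z^*)\le H-\delta_1$. Here $\delta_1>0$ depends only on the law of $\mathbf P$. Fix $\varepsilon$ and $T$. Constants below may depend on $T$.

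*Step 1: Rescaling.* We treat nondecreasing $\tau$. For nonincreasing $\tau$, the points $z_j$ below are chosen on the opposite half-line in the same way.

In case (a), for every integer $j\ge1$ there is $z_j$ such that, with $\theta_j=\tau(z_j)$,

$$\tau(z_j+j\theta_j)-\tau(z_j-j\theta_j)\le\theta_j/j.$$

Otherwise every $z\le0$ is the center of an interval $I$, of length $2j\tau(z)\le2j\tau(0)$, across which $\tau$ increases by more than $|I|/(2j^2)$. Vitali's covering lemma gives a disjoint subfamily of infinite total length. But the total increase over these intervals is at most $\tau(j\tau(0))$, a contradiction.

In case (b), take $z_j=-j$ and $\theta_j=\inf\tau$.

Replace $z$ by $(z-z_j)/\theta_j$, and divide $y$, $\mathbf w$, and the tolerance by $\theta_j$. This preserves (3) and all best responses. In both cases the rescaled tolerances tend to 1 locally uniformly. They are bounded by $C\varpi$, where $\varpi=1+|z|+y$ and $C$ does not depend on $j$.

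Define the perturbed tolerances by multiplying the rescaled ones by $1+\varepsilon f(z)$. We obtain two sequences of games, with limiting tolerances $1$ and $1+\varepsilon f$. Steps 2 and 3 apply to either sequence and to any choice of equilibria along any subsequence.

*Step 2: A uniform bound.* We show by induction on $n$ that $|\mathbf w_n^j|\le C\varpi$. By (3), these bounds imply $|g_n^j|\le C\varpi$ and $h_n^j\le C\varpi^2$.

Let the current self choose $\mathbf w$, and write $Z_T-z=\Theta+\Xi$. Here $\Theta$ is the total trading gain and $\Xi$ is the sum of the wage terms in (3). We have $E\Xi=0$ and $E\Xi^2\le Cy^2$. By the Cauchy–Schwarz inequality, for every real $v$,

$$E(v+\mathbf w'\mathbf P)^2=(v+\mathbf w'\mu)^2+\mathbf w'\Sigma\mathbf w\ge\frac{v^2}{1+H}.$$

Applying this conditionally in each later period gives

$$E(v+\Theta)^2\ge(1+H)^{1-n}E(v+\mathbf w'\mathbf P)^2.$$

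Taking $v=-E\Theta$ yields $\operatorname{Var}\Theta\ge C^{-1}\big((E\Theta)^2+|\mathbf w|^2\big)$. Since $\operatorname{Var}Z_T\ge\frac12\operatorname{Var}\Theta-\operatorname{Var}\Xi$,

$$\tau E[Z_T-z]-\tfrac12\operatorname{Var}Z_T\le C\varpi^2-C^{-1}|\mathbf w|^2.$$

At $\mathbf w=0$ the left side is at least $-C\varpi^2$, by the induction hypothesis. The bound on $\mathbf w_n^j$ follows.

*Step 3: Convergence.* Consider the limit game with $y=0$. Its best responses are unique, by (6) or Theorem 9(i). We claim that along any states converging to $(z,0)$, the values of $\mathbf w_n^j$, $g_n^j$, and $h_n^j$ converge to those of the limit game at $z$.

The claim for $g_0$ and $h_0$ is immediate. Assume it for $n-1$. Along any convergent sequence of current actions, the next states converge almost surely, and the next wage tends to 0. Step 2 and dominated convergence then give convergence of each term in (5).

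The maximizers are bounded by Step 2. Comparison with an arbitrary fixed action shows that each of their limit points maximizes the limiting objective. Uniqueness gives convergence of $\mathbf w_n^j$, and then of $g_n^j$ and $h_n^j$.

At the rescaled state $(z^*,1/j)$ we therefore have

$$\mu'\mathbf w_T^j\to H,\qquad \lim\mu'\tilde{\mathbf w}_T^j\le H-\delta_1.$$

So (11) holds with $\delta=\delta_1/(2H)$ for all large $j$ and all pairs of equilibria, since a sequence of violating pairs would contradict these limits. Fix such a $j$ and undo the rescaling. $\square$

### E. Proof of Theorem 15

Changing the unit of money, we may take $a=1$, so that $V=H/\vartheta$. With $s=ik$,

$$M=e^{Hs+Vs^2/2},\qquad\Gamma=VsM,\qquad\dot M=Hs(1+s)M,\qquad\dot\Gamma=2HsM+Vs\dot M.$$

The eigenvalues of $L$ are $\lambda=M(1+H\nu)$, where

$$\nu^2+\big[2s+H\vartheta^{-1}s^2(1+s)\big]\nu+\vartheta^{-1}s^2(1+s)=0. \tag{E.1}$$

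For $|k|\ge1$, this gives $H|\nu|\le C(H|k|^{3/2}+H^2|k|^3)$. Hence

$$\log|\lambda|\le H\big(C'|k|^{3/2}-k^2/(2\vartheta)\big).$$

Only a bounded set of $k$, independent of $H$, can therefore contribute to $\rho>1$. On that set the roots of (E.1) converge uniformly, as $H\to0$, to

$$-ik\pm\sqrt{(\vartheta^{-1}-1)k^2+i\vartheta^{-1}k^3}.$$

Putting $v=k^2/\vartheta$ gives (12).

For $\vartheta=1$, the maximand is $v^{3/4}/\sqrt2-v/2$. Its maximum, attained at $v=81/64$, is $27/128$. For $\vartheta=0$, it is $\sqrt v-v/2$, with maximum $1/2$.

For $v>0$, the real part $b$ of the square root in (12) is the positive solution of

$$1=(1-\vartheta)\frac v{b^2}+\vartheta\frac{v^3}{4b^4}.$$

Where the maximand is positive, $b>v/2$, so $v^3/(4b^4)<v/b^2$. At such points, lowering $\vartheta$ strictly raises $b$. Starting from $\Lambda(1)>0$, this shows that $\Lambda$ is positive and strictly decreasing. At such points we also have $1\le v/b^2<4/v$. The maximum can thus be taken over $[0,4]$, and $\Lambda$ is continuous on $[0,1]$. $\square$

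### F. Proof of Theorem 17

Put $U_p=1+pQ$ and, for $j=1,2$,

$$M_j(k)=E[U_\pi^{\,j+ik}],\qquad\bar M_j=M_j(0),\qquad\omega=\frac{E[QU_\pi]}{E[Q]}.$$

Under the constant share $\pi$, we have $g_n=\bar M_1^nz$ and $h_n=\bar M_2^nz^2$. The objective (5) is a strictly concave quadratic in the current share $p$. It is maximized at $\pi$ exactly when

$$a_n=\omega(\bar M_2/\bar M_1)^{n-1}-\bar M_1^n.$$

This is positive because $\omega>\bar M_1$ and $\bar M_2>\bar M_1^2$. The first assertion follows.

*Step 1: Linearization.* Let $\iota_n=(\bar M_1^2/\bar M_2)^{n-1}$. Choose $n_0=O(\log(1/\varepsilon))$ so that $\iota_n\le\varepsilon$ for $n>n_0$. In the perturbed game write

$$g_n=\bar M_1^nz\big(1+G_n(\log z)\big),\qquad h_n=\bar M_2^nz^2\big(1+2A_n(\log z)\big).$$

Then $G_{n_0}=A_{n_0}=0$. For $n>n_0$, the objective divided by $\bar M_2^{n-1}z^2$ is

$$(\omega-\iota_n\bar M_1)(1+\varepsilon f)E[U_p(1+G)]-\tfrac12E[U_p^2(1+2A)]+\tfrac12\iota_n\big(E[U_p(1+G)]\big)^2.$$

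Here $f$ is evaluated at $\log z$, while $G=G_{n-1}$ and $A=A_{n-1}$ are evaluated at $\log z+\log U_p$.

Let $\varphi$ be the lognormal density of $1+Q$, extended by zero. The operator $F\mapsto E[U_p^jF(\cdot+\log U_p)]$ has kernel

$$p^{-1}e^{(j+1)s}\varphi\big((e^s-1+p)/p\big).$$

This is a Schwartz function depending smoothly on $p\in(0,1)$.

Let $\eta=\|(G,A)\|+\varepsilon$. The objective differs from the unperturbed quadratic by $O(\eta)$ on $[0,1]$, and by $O(\eta)$ in $C^2$ near $\pi$. The quadratic has second derivative $-E[Q^2]+\iota_n(EQ)^2$, and $\iota_n\le\eta$. As in Appendix C, for small $\eta$ there is a unique maximizer $p_n$. The functions $e_n=p_n-\pi$ and $\phi_n=(G_n,A_n)'$, with the index shifted by $n_0$, satisfy (B.2) with

$$L_0=\begin{pmatrix}M_1/\bar M_1&0\\0&M_2/\bar M_2\end{pmatrix},\qquad B=E[Q]\begin{pmatrix}1/\bar M_1\\\omega/\bar M_2\end{pmatrix},$$

$$\ell=\frac{(\omega\,\partial_\pi M_1,\ -\partial_\pi M_2)}{E[Q^2]},\qquad c_0=\frac{\omega E[Q]}{E[Q^2]}.$$

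The diagonal entries of $L_0$ are averaging operators, so its powers are bounded. It remains to check the spectral hypotheses of Lemma B.1.

*Step 2: The spectrum.* Put $\kappa=\pi\sigma_0^2/\mu_0$, $\omega_0=1+\kappa$, and $H_0=\mu_0^2\Delta t/\sigma_0^2$. As $\Delta t\to0$, we have $E[Q]\sim\mu_0\Delta t$, $E[Q^2]\sim\sigma_0^2\Delta t$, and $\omega\to\omega_0$. Since $U_\pi\ge1-\pi$, Taylor's formula gives, for each fixed complex $v$,

$$E[U_\pi^v]=1+H_0\big(\kappa v+\tfrac12\kappa^2v(v-1)\big)+o(\Delta t),$$
$$\partial_\pi E[U_\pi^v]=\mu_0\Delta t\,v\big(1+\kappa(v-1)\big)+o(\Delta t).$$

Thus, for fixed $s=ik$, we have $L(k)=I+H_0\mathcal A(s)+o(\Delta t)$, where

$$\mathcal A(s)=\big(\kappa s+\tfrac12\kappa^2s(s+1)\big)I+\begin{pmatrix}\omega_0b_1&-b_2\\\omega_0^2b_1&\kappa^2s-\omega_0b_2\end{pmatrix},$$

with $b_1=(1+s)(1+\kappa s)$ and $b_2=(2+s)(\omega_0+\kappa s)$. The eigenvalues $\nu$ of the last matrix solve

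$$\nu^2+\big[\omega_0(1+2\kappa)+(2\kappa+\kappa^2)s\big]\nu+\omega_0\kappa^2s(1+s)(1+\kappa s)=0.$$

The root that vanishes at $s=0$ is simple. Writing it as $\nu_1s+\nu_2s^2+O(s^3)$, we find

$$\nu_1=-\frac{\kappa^2}{1+2\kappa},$$

$$\nu_2=-\frac{\nu_1^2+(2\kappa+\kappa^2)\nu_1+\omega_0^2\kappa^2}{\omega_0(1+2\kappa)}=-\frac{\kappa^2}2-\frac{\kappa^2}{2(1+2\kappa)^3}.$$

So $\mathcal A(ik)$ has an eigenvalue with real part

$$\frac{\kappa^2k^2}{2(1+2\kappa)^3}+O(|k|^3).$$

Fix a small $k\ne0$ for which this is positive. Then $L(k)$ has spectral radius greater than 1 for all sufficiently small $\Delta t$.

Finally, $L(0)=I+B\ell(0)$ has eigenvalues $1$ and $1-H_0\omega_0(1+2\kappa)+o(\Delta t)$. Its spectral radius is therefore 1 for small $\Delta t$. Lemma B.1 completes the proof, with $T_\varepsilon=n_0+N_\varepsilon$. $\square$
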